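# A Short Proof of Posterior Sampling with Diffusion Models and Annealed Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

How much work does it take to show that approximate scores of a log-concave prior $p(x)$ suffice to sample the posterior $p(x\mid y)$ of a noisy linear measurement? Xun, Gupta and Price proved this for $L^4$-accurate scores, through mixing-time estimates, changes of measure on path space, and a recursively built noise schedule.

We give a short proof in discrete time. The sampler rotates one Gaussian vector into $y$ and takes one Langevin step per angle. Its analysis uses the chain rule for KL divergence and the classical log-Sobolev and Talagrand inequalities. We recover both the global and the local theorem, with smaller polynomials and with only $L^2$-accurate scores.

## 1 Introduction

A diffusion model describes a distribution $p$ on $\mathbb R^d$ through estimates $\hat s_t$ of the scores $s_t=\nabla\log p_t$, where $p_t=p*\mathcal N(0,tI_d)$. To use the model as a prior, one observes

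$$y=Ax+\xi,\qquad x\sim p,\quad \xi\sim\mathcal N(0,\eta^2I_m),$$

with $A\in\mathbb R^{m\times d}$ known, and asks for a sample from $p(x\mid y)$.

For general priors this task is cryptographically hard [GJP+24]. For log-concave priors the natural tool is Langevin dynamics, but it can fail even when the score error is tiny on average over $p$ [XGP25, CCSW26]. Xun, Gupta and Price [XGP25] overcame this by starting from a diffusion sample and annealing the measurement noise. Their proof fills five appendices, which prompts the following question.

> *Is there a direct reason why annealing tolerates average-case score error?*

### 1.1 Our Results

We reprove the main theorem of [XGP25] under the assumption below. By Jensen's inequality it follows from their $L^4$ assumption, with the same $\varepsilon_{\rm score}$. An *iteration* makes one score evaluation.

**Assumption 1 ($L^2$ score accuracy).** For every $t\ge0$, $\ \mathbb E_{p_t}\|\hat s_t-s_t\|^2\le\varepsilon_{\rm score}^2$.

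**Theorem 1.1 (Globally log-concave priors).** *Let $p$ be $\alpha$-strongly log-concave on $\mathbb R^d$ with $L$-Lipschitz score. Put $\rho=\|A\|/(\eta\sqrt\alpha)$ and fix $0<\varepsilon<1$. There are*

$$K_1=O\Big(\frac{\sqrt d+\sqrt m\,\rho}{\varepsilon^2}\Big),\qquad K_2=O\Big(\frac{d^3L/\alpha}{\varepsilon^5}+\frac{d\,m^2\rho^4(L/\alpha+\rho^2)^2}{\varepsilon^6}\Big)$$

*and an algorithm with $K_2$ iterations whose output law $\hat p(\cdot\mid y)$ satisfies*

$$\mathbb E_y\,\mathrm{TV}\big(\hat p(\cdot\mid y),\,p(\cdot\mid y)\big)\le\varepsilon\qquad\text{whenever }\varepsilon_{\rm score}\le\sqrt\alpha/K_1 .$$

The analysis in [XGP25] takes an initial sample from $p$ as given. Under that convention we need nothing further, and the first terms of $K_1$ and $K_2$ drop out.

Those first terms pay for generating the initial sample from the scores, which we also prove. For this step the diffusion is centered at any point within $\sqrt{d/\alpha}$ of the mean of $p$. Some knowledge of the location is unavoidable: for a Gaussian prior, Assumption 1 lets every $\hat s_t$ vanish outside a fixed ball around the mean.

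**Local log-concavity.** The same lemmas give the second theorem of [XGP25].

**Theorem 1.2 (Locally log-concave priors).** *Let $0<\varepsilon<1$ and $\tau,R,L>0$, and suppose*

$$\Pr_{x'\sim p}\big[\,\forall u\in B(x',R):\ -LI_d\preceq\nabla^2\log p(u)\preceq(\tau^2/R^2)I_d\,\big]\ge1-\varepsilon .$$

*Let $x_0=x+\mathcal N(0,\sigma^2I_d)$ be observed along with $y$. Put $\rho=\|A\|\sigma/\eta$ and*

$$K_1=2\sqrt d+2\sqrt{2\ln(1/\varepsilon)},\qquad K_2=\frac{1+16\sqrt m\,\rho}{\varepsilon^2}.$$

*If $\sigma\le R/(K_1+2\tau)$ and $\varepsilon_{\rm score}\le1/(K_2\sigma)$, then an algorithm with*

$$K_3=O\Big(\frac{d^2(1+L\sigma^2)}{\varepsilon^3}+\frac{d\,m^2\rho^4(1+L\sigma^2+\rho^2)^2}{\varepsilon^6}\Big)$$

*iterations achieves $\ \mathbb E_{x_0,y}\,\mathrm{TV}\big(\hat p(\cdot\mid x_0,y),\,p(\cdot\mid x_0,y)\big)\le16\varepsilon$.*

As in the original statements, $L$ affects only the number of iterations. In Theorem 1.2, the required ratio $R/\sigma$ no longer depends on $A$, $\eta$ or $m$.

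Both theorems use Algorithm 1, a variant of the sampler of [XGP25]. Here $B\subseteq\mathbb R^d$ is open and convex, and $\mathcal N_B$ denotes a Gaussian conditioned on $B$. We assume $A\neq0$, since otherwise Algorithm 1 can be skipped.

---

**Algorithm 1: Annealing by rotation**

*Input:* start $X_0$, measurement $y$, prior score estimate $\hat s$, set $B$, time $T$, number of steps $N$.

1. Set $h=T/N$ and draw $w\sim\mathcal N(0,\eta^2I_m)$. For $0\le k\le N$, define
$$\theta_k=\frac{\pi k}{2N},\qquad y_k=y\sin\theta_k+w\cos\theta_k,\qquad \hat b_k(u)=\hat s(u)+\frac{\sin\theta_k}{\eta^2}A^\top(y_k-\sin\theta_k\,Au).$$
2. For $k=1,\dots,N$, draw
$$Z_k\sim\mathcal N(X_{k-1},hI_d),\qquad X_k\sim\mathcal N_B\big(Z_k+h\hat b_k(X_{k-1}),\,hI_d\big).$$
3. Return $X_N$.

---

Theorem 1.1 uses $B=\mathbb R^d$. Step 2 is then the usual Langevin update $X_k=X_{k-1}+h\hat b_k(X_{k-1})+\mathcal N(0,2hI_d)$. Theorem 1.2 takes $B$ to be a ball.

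## 2 Notation and Background

We write $\mathcal L(X)$ for the law of $X$, $W_2$ for the Wasserstein distance, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Standard facts.** We use the chain rule, convexity and data processing for KL, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the formula $\mathrm{KL}(\mathcal N(a,hI)\,\|\,\mathcal N(a',hI))=\|a-a'\|^2/(2h)$.

We also use two concentration bounds. An $\alpha$-strongly log-concave law has covariance at most $I_d/\alpha$. A standard Gaussian $g\in\mathbb R^d$ satisfies $\Pr[\|g\|\ge\sqrt d+t]\le e^{-t^2/2}$.

The only other outside input is the following pair of inequalities.

**Lemma 2.1 (Talagrand and log-Sobolev inequalities [BE85, OV00, BL00]).** *Let $\mu,\nu$ be positive $C^1$ probability densities on an open convex set $B\subseteq\mathbb R^d$, with $\nu$ $\alpha$-strongly log-concave. Then*

$$\frac\alpha2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu\,\|\,\nu)\le\frac1{2\alpha}\,\mathbb E_\mu\|\nabla\log\mu-\nabla\log\nu\|^2 .$$

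**Unconditional sampling.** Diffusion samplers are known to tolerate $L^2$ score error [CCL+23]. Appendix B gives a short proof of the version we need. Its martingale and Fisher-information ideas come from [BDDD24, CDG25], and a related discrete-time analysis appears in [RP25].

**Annealed Langevin dynamics.** Guo, Tao and Chen [GTC25] compare the annealed process with a reference process whose marginals are exactly the targets. Through Girsanov's theorem they bound the KL error by the Wasserstein action of the path divided by the running time. They also bound the action under a log-Sobolev inequality. This is the closest precedent for our method, and [CAD25] extends it to estimated scores.

Lemma A.3 is a discrete counterpart of that bound. Its reference step is the proximal sampler [LST21]. Paying for a transport step with Gaussian noise is in the spirit of shifted composition [AC23]. Gaussians conditioned on a convex set are used similarly in [KVZ24].

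**Posterior sampling.** Annealing through posteriors of a *smoothed prior* is analyzed in [PRSS25] for exact scores. It is analyzed in [LXC26] for sparse priors, with score error measured under the intermediate targets.

From [XGP25] we take diffusion initialization, annealing through noisier *measurements*, and the observation that such posteriors average to the prior. The use of $x_0$ to gain strong log-concavity is also theirs. We add the rotating path and the discrete argument, which together remove the need for a mixing analysis.

## 3 Techniques

### 3.1 Measuring the Error Along the Targets

Let $\pi_k$ be the posterior given $y_k$. In [XGP25], each stage runs until it mixes from one posterior to the next. In between, the process follows neither law, so the score error must be transferred by a change of measure. This causes both the fourth moment and the constraints on the schedule.

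We instead track $\mathrm{KL}(\pi_k\,\|\,\mathcal L(X_k))$, with the target as the first argument. The chain rule then evaluates every error under a target. Targets average to the prior, so Assumption 1 applies as it stands.

### 3.2 Annealing via Rotation

A step of size $h$ costs $W_2^2(\pi_{k-1},\pi_k)/h$ for moving the target. If each $y_k$ received fresh noise, consecutive measurements would differ by order $N^{-1/2}$. The resulting bound on the total cost would be of order $1/h$, which is useless.

Reusing one vector $w$ makes consecutive targets $O(1/N)$ apart, while each $y_k$ remains a Gaussian measurement of $x$. The total KL error is then at most

$$\underbrace{\ell^2/T}_{\text{moving target}}+\underbrace{4d\Lambda^2T^2/N}_{\text{discretization}}+\underbrace{T\varepsilon_{\rm score}^2}_{\text{score error}},$$

where $\ell$ bounds the length of the path and $\Lambda$ is the Lipschitz constant of the target scores. We choose $T$ first and $N$ second, so $L$ enters only through $N$.

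The argument is the same on every convex set. The local theorem therefore needs no exit-time estimate and no extension of the density beyond a ball.

**Proof Organization.** Appendix A turns a prior sample into a posterior sample. With $B=\mathbb R^d$, it is the entire proof of Theorem 1.1 under the convention of [XGP25]. Appendix B produces the initial sample. Appendix C sets the parameters for both theorems.

## A Langevin Annealing from the Prior to the Posterior

Throughout this section, $q$ is an $\alpha$-strongly log-concave density on an open convex set $B$, and its score $s$ is $L$-Lipschitz on $B$. We observe $y=Ax+\xi$ with $x\sim q$. For $0<\varepsilon<1$, set

$$\Lambda=L+\frac{\|A\|^2}{\eta^2},\qquad \ell=\frac{8\sqrt m\,\|A\|}{\alpha\eta},\qquad T=\frac{\ell^2}{\varepsilon^2},\qquad N=\Big\lceil\frac{4d\Lambda^2T^2}{\varepsilon^2}\Big\rceil.\tag{1}$$

The section proves the following lemma.

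**Lemma A.1.** *Let $\zeta^2=\mathbb E_q\|\hat s-s\|^2$, and let $X_0$ be independent of $y$. Then Algorithm 1 satisfies*

$$\mathbb E_y\,\mathrm{TV}\big(\mathcal L(X_N\mid y),\,q(\cdot\mid y)\big)\le\mathrm{TV}(\mathcal L(X_0),q)+\varepsilon+\frac{\ell\zeta}{\varepsilon}.$$

### A.1 Error of One Step

We first show that removing a little Gaussian noise is close to a Gaussian step.

**Lemma A.2.** *Let $\nu$ be a positive $C^1$ density on $B$, and let $\nu^z$ be the law of $V\sim\nu$ given $V+\mathcal N(0,hI_d)=z$. For all $z,v\in\mathbb R^d$,*

$$\mathrm{KL}\big(\nu^z\,\|\,\mathcal N_B(z+hv,hI_d)\big)\le\frac h2\,\mathbb E_{V\sim\nu^z}\|\nabla\log\nu(V)-v\|^2 .$$

*Proof.* At $u\in B$, the two densities have scores $\nabla\log\nu(u)-(u-z)/h$ and $v-(u-z)/h$. The second density is $(1/h)$-strongly log-concave. Apply the right inequality of Lemma 2.1. ∎

**Lemma A.3.** *Let $\mu,\nu$ be positive densities on $B$. Suppose $b=\nabla\log\nu$ is $\Lambda$-Lipschitz and $h\Lambda\le1/2$. Given a random vector $X$ and a vector field $\hat b$, draw $Z\sim\mathcal N(X,hI_d)$ and then $X'\sim\mathcal N_B(Z+h\hat b(X),hI_d)$. Then*

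$$\mathrm{KL}(\nu\,\|\,\mathcal L(X'))\le\mathrm{KL}(\mu\,\|\,\mathcal L(X))+\frac{W_2^2(\mu,\nu)}h+4d\Lambda^2h^2+h\,\mathbb E_\mu\|\hat b-b\|^2 .$$

*Proof.* Write $W=W_2(\mu,\nu)$, and let $(U,V)$ be an optimal coupling of $\mu$ and $\nu$. Let $\tilde Z=V+\mathcal N(0,hI_d)$, with independent noise. Given $(U,V,\tilde Z)$, draw $V'\sim\nu^{\tilde Z}$. Then $V$ and $V'$ are i.i.d. given $\tilde Z$. Hence $V'\sim\nu$ and

$$\mathbb E\|V'-V\|^2=2\,\mathbb E\big\|V-\mathbb E[V\mid\tilde Z]\big\|^2\le2\,\mathbb E\|V-\tilde Z\|^2=2dh .$$

It follows that $\mathbb E\|V'-U\|^2\le4dh+2W^2$.

By data processing, $\mathrm{KL}(\nu\,\|\,\mathcal L(X'))\le\mathrm{KL}\big(\mathcal L(U,\tilde Z,V')\,\|\,\mathcal L(X,Z,X')\big)$. The chain rule splits the right side into one term per coordinate.

- The first term is $\mathrm{KL}(\mu\,\|\,\mathcal L(X))$.
- The second compares $\mathcal L(\tilde Z\mid U)$, a mixture of the Gaussians $\mathcal N(V,hI_d)$, with $\mathcal N(U,hI_d)$. By convexity it is at most $W^2/(2h)$.
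- The third compares $\nu^{\tilde Z}$ with $\mathcal N_B(\tilde Z+h\hat b(U),hI_d)$. By Lemma A.2 it is at most
$$\frac h2\,\mathbb E\|b(V')-\hat b(U)\|^2\le h\Lambda^2(4dh+2W^2)+h\,\mathbb E\|b(U)-\hat b(U)\|^2 .$$

Add the three terms and use $2h\Lambda^2\le1/(2h)$. ∎

### A.2 Distance Between Consecutive Posteriors

The definition of $y_k$ is the Gaussian rotation of Maurey and Pisier [Pis86]. We have

$$y_k=\sin\theta_k\,Ax+(\xi\sin\theta_k+w\cos\theta_k),$$

and the bracket is $\mathcal N(0,\eta^2I_m)$, independent of $x$. So the law of $x$ given $y_k$ alone is

$$\pi_k(u)\propto q(u)\exp\big(-\|y_k-\sin\theta_k\,Au\|^2/(2\eta^2)\big).$$

In particular, $\pi_0=q$ and $\pi_N=q(\cdot\mid y)$. Each $\pi_k$ is $\alpha$-strongly log-concave on $B$, with $\Lambda$-Lipschitz score

$$b_k(u)=s(u)+\eta^{-2}A^\top\big[\sin^2\theta_k\,(y-Au)+\tfrac12\sin(2\theta_k)\,w\big].\tag{2}$$

Moreover, $\hat b_k-b_k=\hat s-s$.

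**Lemma A.4.** *We have $\mathbb E_{y,w}\,\pi_k=q$ for all $k$, and $\mathbb E_{y,w}W_2^2(\pi_{k-1},\pi_k)\le\ell^2/N^2$ for $k\ge1$.*

*Proof.* Given $(y,w)$, draw $V\sim\pi_k$. Then $(V,y_k)$ has the same law as $(x,y_k)$. Thus $V\sim q$, which is the first claim, and $y_k-\sin\theta_k\,AV\sim\mathcal N(0,\eta^2I_m)$. By the triangle inequality,

$$\sin\theta_k\,\|y-AV\|_{L^2}=\big\|(y_k-\sin\theta_k\,AV)-w\cos\theta_k\big\|_{L^2}\le2\eta\sqrt m .$$

Let $\Delta=\pi/(2N)$. Between $\theta_{k-1}$ and $\theta_k$, the function $\sin^2\theta$ changes by at most $2\Delta\sin\theta_k$, and $\frac12\sin2\theta$ changes by at most $\Delta$. So (2) gives

$$\|b_k(V)-b_{k-1}(V)\|_{L^2}\le\frac{\|A\|}{\eta^2}\big(4\Delta\eta\sqrt m+\Delta\eta\sqrt m\big)\le\frac{8\sqrt m\,\|A\|}{\eta N}=\frac{\alpha\ell}N .$$

By Lemma 2.1, $W_2^2(\pi_k,\pi_{k-1})\le\alpha^{-2}\,\mathbb E_{\pi_k}\|b_k-b_{k-1}\|^2$. Averaging over $(y,w)$ proves the second claim. ∎

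*Proof of Lemma A.1.* Replacing $\mathcal L(X_0)$ by $q$ changes the output law by at most $\mathrm{TV}(\mathcal L(X_0),q)$, so assume $X_0\sim q=\pi_0$. Since $N\ge\max\{1,(2\Lambda T)^2\}\ge2\Lambda T$, we have $h\Lambda\le1/2$.

Fix $(y,w)$ and apply Lemma A.3 with $(\mu,\nu)=(\pi_{k-1},\pi_k)$ for $k=1,\dots,N$. Sum these inequalities, and average over $(y,w)$ using Lemma A.4:

$$\mathbb E_{y,w}\,\mathrm{KL}\big(q(\cdot\mid y)\,\|\,\mathcal L(X_N\mid y,w)\big)\le\frac{\ell^2}T+\frac{4d\Lambda^2T^2}N+T\zeta^2\le2\varepsilon^2+\frac{\ell^2\zeta^2}{\varepsilon^2}.$$

By convexity, the same bound holds with $\mathcal L(X_N\mid y)$ as the second argument. Pinsker's and Jensen's inequalities finish the proof. ∎

## B Initialization by the Diffusion Model

In this section we sample $x\sim p$ given $x_0=x+\mathcal N(0,\sigma^2I_d)$. No log-concavity is needed.

---

**Algorithm 2: Denoising $x_0$**

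1. Set $\delta=\dfrac{\varepsilon\sigma^2}{d(1+L\sigma^2)}$, $\ n=\Big\lceil\dfrac{d\sigma^2}{\delta\varepsilon^2}\Big\rceil$, $\ h=\sigma^2/n$, $\ t_j=\delta+jh$, and $\hat U_n=x_0$.
2. For $j=n,\dots,1$, draw $\hat U_{j-1}\sim\mathcal N\big(\hat U_j+h\hat s_{t_j}(\hat U_j),\,hI_d\big)$.
3. Return $\hat U_0$.

---

**Lemma B.1.** *Let $\varepsilon_{\rm score}\le\varepsilon/\sigma$. Suppose that, with probability at least $1-\varepsilon$ over $x\sim p$,*

$$p(x+u)\,p(x-u)\ge p(x)^2e^{-L\|u\|^2}\qquad\text{for all }\|u\|\le\sigma.\tag{3}$$

*Then Algorithm 2 takes $n=\lceil d^2(1+L\sigma^2)/\varepsilon^3\rceil$ iterations, and $\mathbb E_{x_0}\mathrm{TV}\big(\mathcal L(\hat U_0\mid x_0),\,p(\cdot\mid x_0)\big)\le5\varepsilon$.*

By Taylor's theorem, (3) holds if the score of $p$ is $L$-Lipschitz. It also holds if $\nabla^2\log p\succeq-LI_d$ within distance $\sigma$ of $x$.

We need one observation about changing the model. Let $P$ be a joint law of a signal $x$ and an observation $o$, and let $M$ be a sampler that sees $o$. Define

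$$\mathrm{err}_P(M)=\mathbb E_o\,\mathrm{TV}\big(\mathcal L(M(o)\mid o),\,P(\cdot\mid o)\big).$$

This is the TV distance between the laws of $(o,M(o))$ and $(o,x)$. Replacing $P$ by $P'$ moves each of these laws by at most $\mathrm{TV}(P,P')$. Therefore

$$|\mathrm{err}_P(M)-\mathrm{err}_{P'}(M)|\le2\,\mathrm{TV}(P,P').\tag{4}$$

*Proof of Lemma B.1.* **Replacing $p$ by $p_\delta$.** Let $x$ satisfy (3), and let $u\sim\mathcal N(0,\delta I_d)$. By symmetry and AM–GM,

$$p_\delta(x)=\mathbb E\,\frac{p(x+u)+p(x-u)}2\ge p(x)\,\mathbb E\big[e^{-L\|u\|^2/2}\mathbf 1_{\|u\|\le\sigma}\big]\ge p(x)\big(1-(L+\sigma^{-2})\,d\delta\big).$$

The right side equals $(1-\varepsilon)p(x)$. Hence $\mathrm{TV}(p,p_\delta)=\int(p-p_\delta)_+\le2\varepsilon$. By (4), it suffices to show that the error is at most $\varepsilon$ when the prior is $p_\delta$.

**Telescoping.** Let $U_0\sim p_\delta$ and $U_j=U_{j-1}+\mathcal N(0,hI_d)$. Then $U_j\sim p_{t_j}$, and $U_n$ plays the role of $x_0$. Put $S_j=s_{t_j}(U_j)$.

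Differentiating the convolution $p_{t_j}=p_{t_{j-1}}*\mathcal N(0,hI_d)$ gives $S_j=\mathbb E[S_{j-1}\mid U_j]$. Writing $U_0=x+u$ and differentiating the Gaussian factor gives $S_0=-\mathbb E[u\mid U_0]/\delta$, so $\mathbb E\|S_0\|^2\le d/\delta$. By orthogonality and Assumption 1,

$$\mathbb E\|S_{j-1}-\hat s_{t_j}(U_j)\|^2\le\mathbb E\|S_{j-1}\|^2-\mathbb E\|S_j\|^2+\varepsilon_{\rm score}^2 .$$

Both $(U_n,\dots,U_0)$ and $(\hat U_n,\dots,\hat U_0)$ are Markov chains, and they have the same initial law. By the chain rule and Lemma A.2 with $B=\mathbb R^d$,

$$\mathrm{KL}\big(\mathcal L(U_n,\dots,U_0)\,\|\,\mathcal L(\hat U_n,\dots,\hat U_0)\big)\le\frac h2\sum_{j=1}^n\mathbb E\|S_{j-1}-\hat s_{t_j}(U_j)\|^2\le\frac{\sigma^2}2\Big(\frac d{n\delta}+\varepsilon_{\rm score}^2\Big)\le\varepsilon^2 .$$

By Pinsker's inequality, the laws of $(U_n,U_0)$ and $(\hat U_n,\hat U_0)$ are within $\varepsilon$ in TV, as required. ∎

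## C Proofs of the Main Theorems

### C.1 Strongly Log-concave Priors

*Proof of Theorem 1.1.* We obtain error $8\varepsilon$, and the theorem follows by rescaling $\varepsilon$. Let $D=\sqrt{2d/\alpha}$, and note that $\ell=8\sqrt m\,\rho/\sqrt\alpha$. Take $K_1=(\sqrt{2d}+8\sqrt m\,\rho)/\varepsilon^2$, so that $\varepsilon_{\rm score}\le\varepsilon^2/(D+\ell)$.

If a sample from $p$ is given, use it as $X_0$. Otherwise, let $\bar x$ be within $\sqrt{d/\alpha}$ of the mean, so that $\mathbb E_p\|x-\bar x\|^2\le D^2$. Set $\sigma=D/\varepsilon$, and let $X_0$ be the output of Algorithm 2 on a fresh draw from $\mathcal N(\bar x,\sigma^2I_d)$.

By convexity, $\mathrm{KL}(p_{\sigma^2}\,\|\,\mathcal N(\bar x,\sigma^2I_d))\le D^2/(2\sigma^2)=\varepsilon^2/2$. So the law of this draw is within $\varepsilon$ of $p_{\sigma^2}$ in TV. Since $\varepsilon_{\rm score}\le\varepsilon/\sigma$, Lemma B.1 gives $\mathrm{TV}(\mathcal L(X_0),p)\le6\varepsilon$.

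Now run Algorithm 1 with $B=\mathbb R^d$, $\hat s=\hat s_0$ and the parameters (1). By Lemma A.1, the error is at most $6\varepsilon+\varepsilon+\ell\varepsilon_{\rm score}/\varepsilon\le8\varepsilon$.

Finally, $n=O(d^3(L/\alpha)/\varepsilon^5)$ and $\Lambda T=64m\rho^2(L/\alpha+\rho^2)/\varepsilon^2$. This gives the stated bound on $K_2=n+N$. ∎

### C.2 Locally Log-concave Priors with a Gaussian Measurement

*Proof of Theorem 1.2.* We may assume $\varepsilon\le1/16$. Let $r=K_1\sigma/2$, and let $B$ be the open ball $B(x_0,r)$.

The sampler runs Algorithm 2 on $x_0$ to get $X_0$. It then runs Algorithm 1 on $B$ with

$$\hat s(u)=\hat s_0(u)-(u-x_0)/\sigma^2 .$$

In (1) it uses $\alpha=1/(2\sigma^2)$, and $L+\sigma^{-2}$ in place of $L$. Thus $\ell=16\sqrt m\,\rho\sigma$, and the hypothesis on the scores reads $\varepsilon_{\rm score}\le\varepsilon^2/(\sigma+\ell)$.

**Conditioning on a good ball.** Let $G$ be the event that $x\in B$ and that the Hessian bounds of the theorem hold throughout $B$. By Gaussian concentration, $x\in B$ with probability at least $1-\varepsilon$. In that case $B\subseteq B(x,R)$, because $2r\le R$. Hence $\Pr[G]\ge1-2\varepsilon$.

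Let $P$ be the law of $(x,x_0,y)$, and let $P'=P(\cdot\mid G)$. Then $\mathrm{TV}(P,P')\le2\varepsilon$ and $P'\le2P$. The event $G$ does not involve $\xi$. So under $P'$, given $x_0$, we still have $y=Ax+\xi$ with independent Gaussian noise, and $x$ has density

$$q_{x_0}(u)\propto p(u)\,e^{-\|u-x_0\|^2/(2\sigma^2)}\qquad\text{on }B.$$

Since $\tau^2/R^2\le1/(4\sigma^2)$, this density is $\alpha$-strongly log-concave, and its score is $(L+\sigma^{-2})$-Lipschitz on $B$. The error of $\hat s$ as an estimate of this score is $\hat s_0-s_0$. Its norm $\zeta(x_0)$ in $L^2(q_{x_0})$ therefore satisfies $\mathbb E_{P'}\,\zeta(x_0)^2\le2\varepsilon_{\rm score}^2$.

**Adding the errors.** Since $\sigma<R$, Lemma B.1 applies under $P$. By (4), Algorithm 2 has error at most $9\varepsilon$ under $P'$.

Given $x_0$, the start $X_0$ is independent of $y$. Apply Lemma A.1 to $q_{x_0}$ and average over $x_0$. The full sampler has error under $P'$ at most

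$$9\varepsilon+\varepsilon+\sqrt2\,\ell\varepsilon_{\rm score}/\varepsilon\le12\varepsilon .$$

By (4) again, its error under $P$ is at most $16\varepsilon$. Finally, $\Lambda T=256m\rho^2(1+L\sigma^2+\rho^2)/\varepsilon^2$, which gives the stated bound on $K_3=n+N$. ∎

**Remark C.1.** Drawing from $\mathcal N_B$ on a ball uses no score evaluations. Write the sample as $x_0+ae+v$, where $e$ is a unit vector pointing from $x_0$ to the Gaussian's mean and $v\perp e$. The scalar $a$ has an explicit one-dimensional density. Given $a$, the quantity $\|v\|^2/h$ is a $\chi^2_{d-1}$ variable truncated at $(r^2-a^2)/h$, and the direction of $v$ is uniform.
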